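# Compact reformulations versus flow covers for lot-sizing in remanufacturing with separate setups

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncapacitated lot-sizing problem with remanufacturing and separate setups can be strengthened by a facility location reformulation, or by flow covers of the set $X^s$ obtained by summing the balance equations over the horizon. We ask whether a compact reformulation can imply *every* valid inequality of $X^s$. We show that optimizing over $X^s$ is NP-hard and that its convex hull has no formulation of polynomial size. Nevertheless, the answer is yes, provided that no serviceable stock remains at the end of the horizon, as the facility location reformulation already requires. For $n$ periods, size $O(n^2)$ suffices to imply the full convex hulls of the three single node sets behind the flow covers, and size $O(n^3)$ suffices for $X^s$. If the horizon is aggregated into $k$ blocks, each with its own production bounds, size $n^{O(k)}$ suffices. The linear dependence of this exponent on $k$ is necessary for $k$ up to a fixed power of $n$.

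## 1. Introduction

A firm that both manufactures new products and remanufactures returned ones must coordinate two lines that serve the same demand. When each line has its own setup cost, the basic planning model is the economic lot-sizing problem with remanufacturing and separate setups (ELSRs). It is hard even without capacities, so strong linear relaxations matter.

Syed Ali et al. (2018) compared two ways of obtaining them. One is the facility location (FL) reformulation. The other aggregates the horizon into a mixed integer set $X^s$ and adds five families of flow covers, which they showed to define facets of $conv(X^s)$ under suitable conditions. Neither approach won on all of their instances. They also found exact separation expensive, and proposed further study of $X^s$.

We ask whether reformulation can deliver everything that cuts from $X^s$ could deliver, including cuts not yet discovered. This does not require a description of $conv(X^s)$. It requires only a polytope that contains all feasible plans and lies inside $conv(X^s)$, and such a polytope can be far simpler than either.

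### 1.1. Literature review

We use the model of Teunter et al. (2006). Retel Helmrich et al. (2014) proved it NP-hard with time-invariant costs and gave a shortest path reformulation. Cunha and Melo (2016) gave the FL reformulation, which yields the same bound (Syed Ali et al., 2018). Flow covers are due to Padberg et al. (1985). Complete descriptions of several related flow sets are known for constant capacities; see Wolsey and Yaman (2021). General capacities give rise to knapsack polytopes, which can require formulations of size $2^{\Omega(\sqrt n)}$ (Pokutta and Van Vyve, 2013). A recent preprint (arXiv:2612.35578, Appendix B.5) reports a linear exponent, which we do not need.

Implying a large family of cuts by a tractable relaxation is an established idea. The theta body implies all clique inequalities (Grötschel et al., 1988), and multicommodity formulations imply dicut collection inequalities (Rardin and Wolsey, 1993). Closest to our question, Bazzi et al. (2016) imply slightly weakened knapsack cover and flow cover inequalities in quasi-polynomial size. They allow arbitrary capacities. We use the fact that the coefficients of $X^s$ come from cumulative constraints, and obtain polynomial size, no weakening, and the entire convex hull.

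Several of our tools are classical. Fixed-charge sets with nested constraints were studied by Glover and Sherali (2005). Restricting cumulative production to finitely many levels goes back to Florian and Klein (1971); see also Mehiri et al. (2026). Path formulations follow Eppen and Martin (1987). Our lower bound combines the lifting theorem of Kothari et al. (2017) with parity constraints on expanders, as used by Grigoriev (2001) and, for extended formulations, by Göös et al. (2018).

### 1.2. Contributions and outline of the paper

For ELSRs with no final serviceable stock, we prove the following.

1. An explicit formulation of size $O(n^2)$, the same order as FL, implies all five flow cover families and every other valid inequality of the single node sets they come from. One of size $O(n^3)$ implies every valid inequality of $X^s$.
2. For a partition of the horizon into $k$ blocks, a formulation of size $n^{O(k)}$ implies every relaxation in which the lines interact only through the stocks at the ends of blocks. Constant capacities may be added.
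3. Size $n^{\Omega(k)}$ is necessary for the $k$-block version of $X^s$ with blockwise production bounds, when $k\le n^\delta$ for a fixed $\delta>0$. This needs no complexity assumption.

Section 2 defines the sets. Section 3 treats $X^s$, and Section 4 treats several blocks. Section 5 compares the resulting bounds, and Section 6 concludes. The propositions are proved in Appendix A.

## 2. Problem definition and formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$. Period $t$ has rational demand $d_t\ge0$ and returns $r_t\ge0$. The variables $x^r_t,x^m_t$ are the remanufactured and manufactured quantities, and $y^r_t,y^m_t$ are their setups. For $d$, $r$ and $x$, a double subscript denotes a sum, as in $d_{t,t'}=\sum_{i=t}^{t'}d_i$. Put
$$D=d_{1,n},\qquad R=r_{1,n},\qquad m^r_t=\min\{r_{1,t},d_{t,n}\},\qquad m^m_t=d_{t,n}.$$
The stocks of returns and serviceables are the affine functions
$$I^r_t=r_{1,t}-x^r_{1,t},\qquad I^s_t=x^r_{1,t}+x^m_{1,t}-d_{1,t},$$
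with $I^r_0=I^s_0=0$. With setup, production and holding costs $K$, $p$ and $h$, ELSRs is

$$Z=\min\sum_{t\in N}\left(K^r_ty^r_t+K^m_ty^m_t+p^r_tx^r_t+p^m_tx^m_t+h^r_tI^r_t+h^s_tI^s_t\right)\tag{1}$$
$$\text{s.t.}\quad I^r_t\ge0,\quad I^s_t\ge0\qquad\forall t\in N\tag{2}$$
$$0\le x^r_t\le m^r_ty^r_t,\quad 0\le x^m_t\le m^m_ty^m_t\qquad\forall t\in N\tag{3}$$
$$y^r,y^m\in\{0,1\}^n\tag{4}$$
$$I^s_n=0.\tag{5}$$

Let $X$ be the feasible set. Equation (5) is absent from the basic formulation of Syed Ali et al. (2018), but it is implied by their FL constraints. Constraints (2) and (5) give
$$x^r_{1,t}\le r_{1,t},\qquad x^r_{t,n}+x^m_{t,n}\le d_{t,n}\qquad\forall t\in N.\tag{6}$$
Hence the upper bounds in (3) only say that production needs a setup.

The flow covers come from three single node relaxations of $X$:

| Set | Constraint added to (3) and (4) | Families in Syed Ali et al. (2018) |
|---|---|---|
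| $X^R$ | $x^r_{1,n}\le R$ | returns, returns-extended |
| $X^D$ | $x^m_{1,n}\ge D-R$ | demands, demands-extended |
| $X^{RD}$ | $x^r_{1,n}+x^m_{1,n}\ge D$ | returns-and-demands |

The aggregate set is $X^s=X^R\cap X^{RD}$, which is contained in $X^D$. Their analysis assumes
$$D>R>0,\qquad m^m_1>\dots>m^m_n>0,\qquad \sum_{t\ge2}m^m_t\ge D,\qquad\sum_{t\in N}m^r_t>R.\tag{7}$$
Our formulations do not need (7).

**Definition 1.** A *formulation* is a linear system in $(x,y)$ and auxiliary variables. Its *size* is the number of variables and constraints. It *dominates* a set $S\supseteq X$ if its projection $Q$ onto $(x,y)$ satisfies $X\subseteq Q\subseteq conv(S)$.

Thus a dominating formulation is valid for ELSRs and implies all valid inequalities of $S$. It is an extended formulation of a pair in the sense of Braun et al. (2015). We first record what cannot be done.

**Proposition 1.** *The following hold even under (7).*

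*(i) Linear optimization over $X^s$ is NP-hard, and a formulation with projection $conv(X^s)$ needs $2^{\Omega(\sqrt n)}$ inequalities in the worst case.*

*(ii) If (5) is deleted from the definition of $X$, the same size bound holds for formulations that dominate $X^s$.*

## 3. Extended reformulations that dominate $X^s$

The set $X^s$ is hard because it treats the big-M coefficients as independent capacities. By (6), each coefficient in fact bounds a whole partial sum of production. Restoring these nested constraints makes the relaxation both stronger and easier.

**Definition 2.** Let a finite set $J$ of lots be partitioned into ordered lists $J_1,\dots,J_q$, called *chains*. Each lot $j$ has a bound $c_j\ge0$, and the bounds are nondecreasing along each chain. Write $j'\preceq j$ if $j'$ equals or precedes $j$ in the same chain, and $x(J_i)=\sum_{j\in J_i}x_j$. For a polyhedron $P\subseteq\mathbb R^q$, the *chain set* $C$ consists of all $(x,y)\in\mathbb R^J_+\times\{0,1\}^J$ with
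$$x_j\le c_jy_j,\quad\sum_{j'\preceq j}x_{j'}\le c_j\quad\forall j\in J,\qquad (x(J_1),\dots,x(J_q))\in P.$$

Let $\Gamma_i=\{0\}\cup\{c_j:j\in J_i\}$. Let $G$ be a finite subset of $P\cap\mathbb R^q_+$ containing the vertices of all the polytopes
$$P\cap\prod_{i=1}^q[\alpha_i,\beta_i],\qquad\alpha_i,\beta_i\in\Gamma_i.\tag{8}$$
List the elements of $\Gamma_i\cup\{g_i:g\in G\}$ as $0=\theta_{i,0}<\dots<\theta_{i,L_i}$. These levels cut the output of chain $i$ into $L_i$ slices.

We use three kinds of auxiliary variables. The variable $\mu_g$ selects the vector $g\in G$ of chain totals, $w_{j,u}$ assigns slice $u$ to lot $j$, and $z_{j,u}$ marks the first slice of lot $j$. With $w_{j,0}=0$, the constraints for all $i$, $j\in J_i$ and $1\le u\le L_i$ are

$$\sum_{g\in G}\mu_g=1,\qquad\sum_{j\in J_i}w_{j,u}=\sum_{g\in G:\ g_i\ge\theta_{i,u}}\mu_g\tag{9}$$
$$x_j=\sum_{u=1}^{L_i}(\theta_{i,u}-\theta_{i,u-1})w_{j,u}\tag{10}$$
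$$z_{j,u}\ge w_{j,u}-w_{j,u-1},\qquad\sum_{u=1}^{L_i}z_{j,u}\le y_j\le1\tag{11}$$
$$w_{j,u}=0\ \text{ if }\theta_{i,u}>c_j,\qquad\mu,w,z\ge0.\tag{12}$$

**Proposition 2.** *The projection of (9)–(12) onto $(x,y)$ is $conv(C)$.*

To apply this to ELSRs, note that the periods with $r_{1,t}\le d_{t,n}$ form an initial segment $\{1,\dots,\tau\}$, possibly empty. Give each lot its big-M coefficient as its bound, and define four chains:

- $J_E$: the remanufacturing lots of periods $1,\dots,\tau$, in this order;
- $J_L$: the remanufacturing lots of periods $n,n-1,\dots,\tau+1$;
- $J_M$: the manufacturing lots of periods $n,n-1,\dots,1$;
- $J_{LM}$: the lots of $J_L\cup J_M$, by nonincreasing period.

From these we form four chain sets:

| Chain set | Chains | Polyhedron $P$ |
|---|---|---|
| $C^R$ | $J_E,J_L$ | $g_1+g_2\le R$ |
| $C^D$ | $J_M$ | $g_1\ge D-R$ |
| $C^{RD}$ | $J_E,J_{LM}$ | $g_1+g_2=D$ |
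| $C^s$ | $J_E,J_L,J_M$ | $g_1+g_2\le R,\ \ g_1+g_2+g_3=D$ |

The following is our main result.

**Proposition 3.** *For ELSRs with (5) and arbitrary nonnegative demands and returns, the sets $G$ can be chosen in polynomial time so that:*

*(i) the systems (9)–(12) for $C^R$, $C^D$ and $C^{RD}$ together have size $O(n^2)$ and dominate each of $X^R$, $X^D$ and $X^{RD}$;*

*(ii) the system (9)–(12) for $C^s$ has size $O(n^3)$ and dominates $X^s$.*

The formulations do not depend on the costs. Part (i) covers all five flow cover families and all their valid liftings on the single node sets. Applying Farkas' lemma to part (ii) gives a substitute for exact separation.

**Corollary 1.** *Given a rational point outside $conv(X^s)$, one can find in polynomial time an inequality that is valid for $X$ and violated by that point.*

The demands and demands-extended covers were the most frequently violated cuts in the experiments of Syed Ali et al. (2018). These two families can be implied without auxiliary variables. Suppose $D\ge R$, and define net demands $\hat d_t$ by $\hat d_{1,t}=\max\{d_{1,t}-R,0\}$. Every plan in $X$ has $x^m_{1,t}\ge\hat d_{1,t}$, so it satisfies the $(\ell,S)$ inequalities of Barany et al. (1984):
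$$\sum_{t=1}^{\ell}\min\{x^m_t,\ \hat d_{t,\ell}\,y^m_t\}\ge\hat d_{1,\ell}\qquad\forall\ell\in N.\tag{13}$$
We do not claim inequalities on net demand as new; compare Cunha and Melo (2016). Our observation concerns their strength.

**Proposition 4.** *Let $D\ge R$. A point satisfying (3), $0\le y\le1$ and (13) satisfies every valid inequality $\alpha x^m+\beta y^m\ge\gamma$ of $X^D$ with $\alpha\ge0$. In particular, it satisfies all demands and demands-extended covers.*

## 4. Polyhedral analysis for several blocks

For long horizons it is natural to aggregate less. Partition $N$ into $k$ intervals, called *blocks*, and let $T$ be the set of their last periods. Let $\underline t$ and $\bar t$ be the first and last periods of the block containing $t$. Define $X^T$ by (3), (4) and
$$I^r_u\ge0,\quad I^s_u\ge0\qquad\forall u\in T\tag{14}$$
$$x^r_t\le d_{t,\bar t}\,y^r_t+I^s_{\bar t},\qquad x^m_t\le d_{t,\bar t}\,y^m_t+I^s_{\bar t},\qquad x^r_t\le r_{\underline t,t}\,y^r_t+I^r_{\underline t-1}\qquad\forall t\in N.\tag{15}$$
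Constraints (15) are the bounds (3) recomputed within a block. Bounds of this kind also appear in the two-period relaxations of Akartunalı et al. (2016). For one block they are redundant, so $X^{\{n\}}=X^s$.

**Definition 3.** A set $S\supseteq X$ is *$T$-separable* if $S=S^r\cap S^m$, where membership in $S^r$ depends only on $(x^r,y^r)$ and the stocks $(I^r_u,I^s_u)_{u\in T}$, and membership in $S^m$ depends only on $(x^m,y^m)$ and the same stocks.

The set $X^T$ is $T$-separable. It remains so after adding any valid constraints, linear or not, each of which involves one line and these stocks.

Let $Y^T$ consist of the points with $x\ge0$ that satisfy (4) and (5), produce only where there is a setup, and satisfy, for all $t\in N$,
$$x^r_{1,t}\le r_{1,t},\qquad x^r_{1,t}+x^m_{1,\bar t}\ge d_{1,t},\tag{16}$$
$$x^m_{1,t}+r_{1,t}\ge d_{1,t},\qquad x^m_{1,t}+x^r_{1,\bar t}\ge d_{1,t}.\tag{17}$$
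Here each line plans as though the other line will deliver its output for the block as early as possible.

**Proposition 5.** *$Y^T$ is the smallest $T$-separable set containing $X$.*

**Proposition 6.** *A formulation with projection $conv(Y^T)$ and size $n^{O(k)}$ can be constructed in $n^{O(k)}$ arithmetic operations. For $k=1$, size $O(n^4)$ suffices. The bound $n^{O(k)}$ remains valid if constant capacities $x^r_t\le\bar c^{\,r}$ and $x^m_t\le\bar c^{\,m}$ are added to $Y^T$.*

One formulation therefore dominates all $T$-separable relaxations. The same holds after constant capacities are added both to $X$ and to these relaxations. For fixed $k$, we may even impose the formulations for all partitions at once and keep polynomial size. The exponent, however, must grow linearly with $k$.

**Proposition 7.** *There are constants $\gamma,\delta>0$ and $k_0$ with the following property. Whenever $k_0\le k\le n^\delta$, there is an uncapacitated instance with $n$ periods, integer data of $O(k\log n)$ bits, and a partition into $k$ blocks, for which every formulation dominating $X^T$ has at least $n^{\gamma k}$ inequalities.*

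These results also settle the size of exact formulations when one line runs only on prescribed dates.

**Corollary 2.** *Restrict $X$ so that one of the lines can be set up only in $k\ge1$ given periods. The convex hull of the restricted set has a formulation of size $n^{O(k)}$. If the restricted line is manufacturing and $k_0\le k\le n^\delta$, some instances require $n^{\gamma k}$ inequalities.*

## 5. Comparison of lower bounds

The FL reformulation splits production according to the demand period served. It also splits remanufacturing according to the period of return. Each part is bounded by the corresponding demand or return, multiplied by the setup variable of the producing period.

Let $Z_{FL}$ be its linear programming bound. Let $Z_{FC}$ be the bound after adding the five flow cover families to FL, and $Z_s$ the bound after adding all valid inequalities of $X^s$. Let $Z_2$ be the bound after adding the formulation of Proposition 3(i) to FL, and $Z_3$ the bound after adding both formulations of Proposition 3. That proposition gives
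$$Z_{FL}\le Z_{FC}\le Z_2\le Z_3\le Z,\qquad Z_{FC}\le Z_s\le Z_3.$$
Even the quadratic formulation can outperform all cuts from $X^s$ by an arbitrary factor.

**Proposition 8.** *For every integer $M\ge2$ there is a three-period instance with nonnegative costs, satisfying (7), for which $Z_s\le1/M$ and $Z_2=Z=1$. The bound $Z_s\le1/M$ persists after adding all valid inequalities of $X$ that involve only $(x^m,y^m)$.*

## 6. Conclusions and future research

Without final serviceable stock, no further family of cuts from $X^s$ can improve on an explicit formulation of size $O(n^3)$. The five known families are already implied at size $O(n^2)$. For $k$ blocks the worst-case size is $n^{\Theta(k)}$ in the range of Proposition 7.

We have not run computational experiments, so the effect on solution times remains to be tested. Two theoretical questions also remain. We do not know whether size $O(n^2)$ suffices to dominate $X^s$ itself. Moreover, our lower bound uses (15), and the weaker relaxation without these constraints might be dominated at size $f(k)\,n^{O(1)}$ for some function $f$.

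## Appendix A. Proofs

### A.1. Proof of Proposition 1

Consider a knapsack constraint $\sum_{i=1}^pa_i\zeta_i\le B$ with $\zeta\in\{0,1\}^p$ and positive integer data. We may assume $a_i\le B<\sum_ia_i$, so $p\ge2$. Put $a'_i=a_i+i/(2p^2)$. These numbers are distinct and smaller than $B+\frac12$. The perturbations sum to at most $\frac12$, so the constraint is equivalent to $\sum_ia'_i\zeta_i\le B+\frac12$.

Take $n=p+1$, and let $d_{2,n},\dots,d_{n,n}$ be the numbers $a'_i$ in decreasing order.

(i) Take $D=B+\frac12$ and $r_1=R=1$. Then (7) holds. Consider the face of $conv(X^s)$ on which $x^r_{1,n}+x^m_{1,n}=D$ and $x^m_t=m^m_ty^m_t$ for $t\ge2$. At each point of $X^s$ on this face, $(y^m_t)_{t\ge2}$ is a knapsack solution. Conversely, every knapsack solution extends to such a point, by setting $x^r=0$ and manufacturing the remainder in period 1.

The face therefore projects onto the knapsack polytope. Passing to a face only adds equations, so the bound of Pokutta and Van Vyve (2013) applies. Optimization over the face reduces to optimization over $X^s$ by penalizing the slacks of its defining inequalities with a multiplier of polynomial encoding length. This proves NP-hardness.

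(ii) Take $D=B+1$ and $r_1=R=B+\frac12$. Again (7) holds. The face $x^r_t=m^r_ty^r_t$ $(t\ge2)$ of $conv(X^s)$ projects into the knapsack polytope through $(y^r_t)_{t\ge2}$. Without (5), every knapsack solution gives a feasible plan on this face, with $x^r_1=0$ and $x^m_1=D$. Hence any dominating formulation, restricted to this face, projects onto the knapsack polytope. ∎

### A.2. Proof of Proposition 2

*The projection contains $C$.* Fix a binary $y$, and let $x$ be a vertex of the polytope $C_y=\{x:(x,y)\in C\}$. It suffices to represent $(x,y)$. For $y_j=1$, the constraint $x_j\le c_jy_j$ follows from the other constraints.

Let $j_1\prec\dots\prec j_e$ be the positive lots of chain $i$, with partial sums $0=\sigma_0<\sigma_1<\dots<\sigma_e$. Suppose $\sigma_a<c_{j_a}$ for some $1\le a<e$. Moving a small amount in either direction between $j_a$ and $j_{a+1}$ changes only the partial sums at lots $j$ with $j_a\preceq j\prec j_{a+1}$. These are slack, because $c_j\ge c_{j_a}$. This contradicts the choice of $x$, so $\sigma_a=c_{j_a}$ for $1\le a<e$.

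Let $g$ be the vector of chain totals. Put $[\alpha_i,\beta_i]=[\sigma_{e-1},c_{j_e}]$, or $[0,0]$ if $e=0$. Varying only the last positive lot of each chain defines an injective affine map from the polytope (8) into $C_y$. This map sends $g$ to $x$. Hence $g$ is a vertex of (8), and $g\in G$.

All the $\sigma_a$ are therefore levels. Set $\mu_g=1$, and set $w_{j_a,u}=1$ when $\sigma_{a-1}<\theta_{i,u}\le\sigma_a$. Set the other entries of $\mu$ and $w$ to zero, and $z_{j,u}=\max\{w_{j,u}-w_{j,u-1},0\}$. Each positive lot occupies consecutive slices, so (9)–(12) hold.

*The projection is contained in $conv(C)$.* Given a solution of (9)–(12), we construct a random point $(\hat x,\hat y)\in C$ with mean $(x,y)$.

Fix a chain $i$. For each slice $u$, define a distribution $\pi_u$ on $J_i\cup\{*\}$ by $\pi_u(j)=w_{j,u}$, giving the remaining probability to the label $*$. By (9), $\pi_u(*)$ is nonnegative and nondecreasing in $u$. Maximal couplings of consecutive distributions give a Markov sequence of labels $A_1,\dots,A_{L_i}$ such that $A_u$ has law $\pi_u$ and
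$$\Pr[A_{u-1}=A_u=j]=\min\{\pi_{u-1}(j),\pi_u(j)\}\qquad\forall j\in J_i\cup\{*\},\ u\ge2.\tag{18}$$
Let $\hat x_j$ be the total length of the slices labelled $j$. By (10), its mean is $x_j$.

By (12), the lots $j'\preceq j$ receive only slices inside $[0,c_j]$. Thus $\sum_{j'\preceq j}\hat x_{j'}\le c_j$. Counting the slices at which a run of label $j$ starts, (18) and (11) give
$$\Pr[\hat x_j>0]\le\sum_u\max\{w_{j,u}-w_{j,u-1},0\}\le y_j.\tag{19}$$

By (18) and the monotonicity of $\pi_u(*)$, once the label $*$ appears it persists. Hence $\hat x(J_i)$ is always a level, and
$$\Pr[\hat x(J_i)\ge\theta_{i,u}]=\Pr[A_u\ne*]=\sum_{g:\ g_i\ge\theta_{i,u}}\mu_g.$$
So $\hat x(J_i)$ has the same law as $g_i$ when $g$ is drawn according to $\mu$.

We can now join the chains. Draw $g$ according to $\mu$, and then draw the labels of each chain conditionally on $\hat x(J_i)=g_i$. This preserves the law of each chain, and the vector of totals always lies in $G\subseteq P$.

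Finally, set $\hat y_j=1$ whenever $\hat x_j>0$. Otherwise set $\hat y_j=1$ with the probability that makes its mean equal to $y_j$, which is possible by (19) and $y_j\le1$. Then $(\hat x,\hat y)\in C$, as required. ∎

### A.3. Proof of Proposition 3

The bounds are $r_{1,t}$ on $J_E$ and $d_{t,n}$ on the other three chains, so they are nondecreasing along each chain. By (5) and (6), every point of $X$, restricted to the relevant lots, lies in each of the four chain sets. By Proposition 2, all four systems are valid for $X$.

The definitions give $C^{RD}\subseteq X^{RD}$, $C^s\subseteq X^s$ and $C^R\times C^D\subseteq X^R\cap X^D$. Since $conv(C^R)\times conv(C^D)=conv(C^R\times C^D)$, Proposition 2 gives the stated dominations.

The size of (9)–(12) is $O\big(|G|+\sum_i(|J_i|+1)(L_i+1)\big)$. It remains to list the possible vertices of (8).

- For $C^D$, they lie in $\Gamma_1\cup\{D-R\}$.
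- For $C^{RD}$, one coordinate lies in its $\Gamma_i$ and the coordinates sum to $D$.
- For $C^R$, either both coordinates lie in their sets $\Gamma_i$, or one does and the coordinates sum to $R$.
- For $C^s$, the polytope lies in the plane $g_1+g_2+g_3=D$, where $g_1+g_2\le R$ reads $g_3\ge D-R$. At a vertex, two coordinates therefore lie in their respective sets $\Gamma_1$, $\Gamma_2$, $\Gamma_3\cup\{D-R\}$, and they determine the third.

In each case take $G$ to be the listed points that lie in $P\cap\mathbb R^q_+$. In the first three cases $|G|=O(n^2)$ and $L_i=O(n)$, giving size $O(n^2)$. In the last case $|G|$ and $L_i$ are $O(n^2)$, giving size $O(n^3)$. ∎

### A.4. Proof of Proposition 4

We use the theorem of Barany et al. (1984). For nonnegative demands $e_1,\dots,e_p$, the convex hull of the uncapacitated lot-sizing plans is described by $x\ge0$, $0\le y\le1$, $x_{1,p}=e_{1,p}$, and $\sum_{t\le\ell}\min\{x_t,e_{t,\ell}y_t\}\ge e_{1,\ell}$ for all $\ell$.

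Append to $\hat d$ a period $n+1$ with demand $nD$. Set $y^m_{n+1}=1$ and $x^m_{n+1}=\hat d_{1,n}+nD-x^m_{1,n}$, which lies in $[0,nD]$ by (3) and (13). For $\ell=n+1$ each minimum equals $x^m_t$, so the extended point satisfies the description.

Consequently $(x^m,y^m)$ is a convex combination of plans with binary setups whose cumulative production is at least $\hat d_{1,t}$ for all $t\in N$. In each plan, stop producing once the total reaches $D-R$, and keep the setups. The lot in period $t$ is then at most $\hat d_{t,n}\le m^m_t$, so the truncated plan satisfies the manufacturing constraints of $X^D$. It thus satisfies the given inequality. Since $\alpha\ge0$, so does the original plan, and hence the convex combination.

Both cover families are of this form, with coefficients 0 or 1 on $x^m$. ∎

### A.5. Proof of Proposition 5

Clearly $X\subseteq Y^T$. The stocks at $u\in T$ determine $x^r_{1,u}$ and $x^m_{1,u}$, so $Y^T$ is $T$-separable. Let $S=S^r\cap S^m\supseteq X$ be $T$-separable, and take a point of $Y^T$.

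First keep its remanufacturing plan, replace cumulative manufacturing in period $t$ by $x^m_{1,\bar t}$, and open all manufacturing setups. By (16), the new point satisfies (2). It also satisfies (5), and hence (3) by (6). So it lies in $X\subseteq S^r$. Its remanufacturing plan and its stocks at $T$ are unchanged, so the original point lies in $S^r$.

Next keep the original manufacturing plan, replace cumulative remanufacturing by $\min\{r_{1,t},x^r_{1,\bar t}\}$, and open all remanufacturing setups. This sequence is nondecreasing and, by (16), agrees with the original one on $T$. By (17), the new point lies in $X\subseteq S^m$. So the original point lies in $S^m$. ∎

### A.6. Proof of Proposition 6

Put $U_t=x^r_{1,t}$ and $W_t=-x^m_{1,t}$. Regard these variables as nodes, and add a root $o$ of value $0$ representing $U_0$ and $W_0$. For fixed $y$, each constraint of $Y^T$ bounds or fixes the difference of two nodes, with a constant in
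$$\Gamma=\{0\}\cup\{\pm r_{1,t},\ \pm d_{1,t},\ \pm(r_{1,t}-d_{1,t}):t\in N\}.$$
The feasible region is bounded. At a vertex, the tight constraints form a connected graph on the nodes. Otherwise, a component not containing $o$ could be shifted slightly in both directions.

Call $o$ and the nodes $U_u,W_u$ with $u\in T$ *hubs*. Every constraint in (5), (16) and (17) involves a hub. A constraint between two other nodes joins consecutive periods of one line and has constant zero.

Take a spanning tree of tight constraints rooted at $o$. Each non-hub differs from its nearest hub ancestor by an element of $\Gamma$. Each hub other than $o$ differs from its nearest proper hub ancestor by an element of $\Gamma+\Gamma$. Over all $y$, the vector of hub values thus belongs to an explicit list of at most $(2k|\Gamma|^2)^{2k}=n^{O(k)}$ candidates. Given that vector, each node has at most $(2k+1)|\Gamma|$ candidate values.

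Fix a candidate hub vector with $U_n-W_n=D$. Constraints (16) and (17) become bounds on the cumulative production of each line separately. For each line, build a layered network with source $(0,0)$. Its nodes are the pairs $(t,v)$, where $v$ is a candidate cumulative production that meets the bounds of period $t$ and equals the prescribed value if $t\in T$. Its arcs are

- $(t-1,v)\to(t,v)$, labelled $(x_t,y_t)=(0,0)$;
- $(t-1,v)\to(t,v')$ for $v'\ge v$, labelled $(x_t,y_t)=(v'-v,1)$.

Join the two networks in series, and join the networks for different hub vectors in parallel. Every source–sink path gives a point of $Y^T$, and every vertex of $conv(Y^T)$ arises from a path. The unit flow polytope of this acyclic network therefore projects onto $conv(Y^T)$. Its size is $n^{O(k)}$.

For $k=1$, one of $U_n,W_n$ has $o$ as its nearest proper hub ancestor, and it determines the other. This leaves $O(n^2)$ hub vectors, each with $O(n)$ candidate values. In each period, replace the arcs of the second kind by one directed path through the candidate values in increasing order. Entering the path sets $y_t=1$, moving along it adds to $x_t$, and it may be left at any admissible value. This uses $O(n^2)$ arcs per hub vector and $O(n^4)$ in total.

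With constant capacities, a tight constraint between consecutive nodes of a line has constant zero or plus or minus that line's capacity. A path of non-hubs stays on one line. The argument therefore holds with $\Gamma$ replaced by
$$\Gamma+\{i\bar c^{\,r},\ i\bar c^{\,m}:i\in\mathbb Z,\ |i|\le n\},$$
which has $O(n^2)$ elements, after deleting the arcs whose production exceeds capacity. ∎

### A.7. Proof of Proposition 7

We use three published results. For $f:\{-1,1\}^E\to\mathbb R_+$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $a$ such that $f$ is a sum of nonnegative functions, each depending on at most $a$ coordinates.

**(F1)** (Yannakakis, 1991.) Suppose a polytope is the projection of a system with $s$ inequalities and any number of equations. Then every matrix of slacks of its valid inequalities at its points has nonnegative rank at most $s+1$.

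**(F2)** (Kothari et al., 2017, Theorem 1.7 of the arXiv version.) There are constants $c_1,c_2>0$ and, for each $b$, a function $\kappa:A\times A\to\{-1,1\}$ on $A=\{0,\dots,2^b-1\}$ with the following property. If $f:\{-1,1\}^E\to\mathbb R_+$ has mean 1 and $b\ge c_2\log_2|E|$, then the matrix with entries $f\big((\kappa(\alpha_e,\beta_e))_{e\in E}\big)$, indexed by $\alpha,\beta\in A^E$, has nonnegative rank at least
$$2^{\,c_1b\,(\deg_+(f+1/|E|)-8\deg f)}.$$

**(F3)** (Bollobás, 1988.) There is $\eta>0$ such that, for every sufficiently large even $\nu$, some cubic graph on $\nu$ vertices has at least $\eta|V'|$ edges leaving each vertex set $V'$ with $|V'|\le\nu/2$.

Let $\nu\in\{k-2,k-1\}$ be even, and let $H=(V,E)$ be a graph as in (F3). Put $b=\lfloor\frac16\log_2n\rfloor$. For $\delta$ small enough and $k_0$ large enough,
$$\nu(2^{3b}+1)+2\le n,\qquad b\ge c_2\log_2|E|,\qquad\eta\nu/2\ge48.$$

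*Step 1: the instance.* An *option* at $v\in V$ is an assignment $\omega$ of values in $A$ to the three edges at $v$. Orient the edges, and number them $0,\dots,|E|-1$. Let $s_{v,e}$ be $1$ if $v$ is the head of $e$ and $-1$ if it is the tail. Put
$$\Lambda=2^{b|E|},\qquad a_{v,\omega}=\nu\Lambda+\sum_{e\ni v}s_{v,e}\,\omega_e\,2^{be},\qquad\Delta=(\nu+1)\Lambda,\qquad R=\nu^2\Lambda.$$
Then $(\nu-1)\Lambda<a_{v,\omega}<\Delta$.

A sum $\sum_e\lambda_e2^{be}$ with integers $|\lambda_e|<2^b$ vanishes only if all $\lambda_e$ vanish, as its lowest nonzero term shows. Hence different options at one vertex have different numbers. Also, a choice of one option per vertex has total $R$ exactly when the two options at each edge agree. Such choices correspond to the vectors $\beta\in A^E$.

Create a block of $2^{3b}+1$ periods for each $v$. Choose its demands so that $d_{t,\bar t}$ equals $\Delta$ in the first period and then runs through the numbers $a_{v,\omega}$ in decreasing order. Each option thus has its own period, and we write $y_{v,\omega}$ for the remanufacturing setup of that period.

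Give the remaining periods zero demand, place them at the end, and split them into $k-\nu$ blocks. Set $r_1=R$ and all other returns to zero. All numbers have $O(k\log n)$ bits.

*Step 2: a common face.* Let $\Phi$ be the face of $conv(X^T)$ defined by the following equations:

- $I^r_n=0$, and $I^s_u=0$ for all $u\in T$;
- $y^r_t=0$ for each period $t$ that belongs to no option;
- equality in the first constraint of (15) for every $t$.

At a point of $X^T\cap\Phi$, the period of an option remanufactures exactly $a_{v,\omega}y_{v,\omega}$, and no other period remanufactures. Total production in the block of $v$ is $\Delta$. Since $2(\nu-1)\Lambda\ge\Delta$, at most one option is chosen in each block.

Total remanufacturing is $R>(\nu-1)\Delta$, so an option is chosen at every vertex. By Step 1, these options come from some $\beta\in A^E$. Write $y(\beta)$ for their incidence vector.

Conversely, every $y(\beta)$ is realized by a plan in $X\cap\Phi$. In the block of $v$, remanufacture $a_{v,\omega}$ in the period of the chosen option $\omega$. Manufacture $\Delta-a_{v,\omega}$ in the first period, which is exactly the demand of the block before that option.

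Hence, if $X\subseteq Q\subseteq conv(X^T)$, then $Q\cap\Phi$ projects onto
$$\Pi=conv\{y(\beta):\beta\in A^E\}.$$
Intersecting with $\Phi$ adds only equations. It remains to bound the size of formulations of $\Pi$.

*Step 3: valid inequalities for $\Pi$.* Fix signs $\epsilon_v\in\{-1,1\}$ with product $-1$. For $\xi\in\{-1,1\}^E$ put
$$\phi_v(\xi)=\tfrac12\Big(1-\epsilon_v\prod_{e\ni v}\xi_e\Big),\qquad\phi=\sum_{v\in V}\phi_v.$$
Say that $\xi$ *violates* $v$ if $\phi_v(\xi)=1$. Every edge meets two vertices, so the number $\phi(\xi)$ of violated vertices is odd. For each $\alpha\in A^E$, the inequality
$$\sum_{v,\omega}\phi_v\big((\kappa(\alpha_e,\omega_e))_{e\ni v}\big)\,y_{v,\omega}\ge1$$
is therefore valid for $\Pi$. Its slack at $y(\beta)$ is $\phi\big((\kappa(\alpha_e,\beta_e))_{e\in E}\big)-1$.

Up to a positive factor, these slacks form the matrix in (F2) for $f=(\phi-1)/(\nu/2-1)$. This function is nonnegative and has mean 1 and degree 3. Since $|E|=3\nu/2$, the function $f+1/|E|$ is a positive multiple of $\phi-\rho$ for some $\rho>2/3$.

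*Step 4: $\deg_+(\phi-\rho)\ge\eta\nu/2$.* This is the usual argument for parity constraints, which we include for completeness. Call $F\subseteq E$ *small* if $|F|<\eta\nu/2$. For small $F$, the graph $H-F$ has a component $V_F$ with more than $\nu/2$ vertices. Otherwise, summing (F3) over the components would give $2|F|\ge\eta\nu$.

Flipping the signs along a path changes the violation status of its two ends only. Since $H$ is connected, for each $v$ some $\xi$ violates $v$ alone. Let $\mathbb E_v$ denote the average over all such $\xi$. If $\psi$ depends only on a small set $F$, then $\mathbb E_v\psi$ is the same for all $v\in V_F$, as flipping along a path in $H-F$ shows.

Define a linear functional $\mathcal L$ on the monomials $\chi_F=\prod_{e\in F}\xi_e$. For small $F$, put $\mathcal L\chi_F=\mathbb E_v\chi_F$ with $v\in V_F$. Otherwise put $\mathcal L\chi_F=0$. If $F$ is small and $F'\subseteq F$, then $V_F\subseteq V_{F'}$. Consequently
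$$\mathcal L\psi=\mathbb E_v\psi\qquad\text{whenever $\psi$ depends only on a small set $F$ and $v\in V_F$.}$$
Thus $\mathcal L1=1$, and $\mathcal L\psi\ge0$ for every nonnegative such $\psi$.

The function $\phi_u$ depends only on the set $F$ of the three edges at $u$. This set is small and $u\notin V_F$, so $\mathcal L\phi_u=0$. Hence $\mathcal L(\phi-\rho)=-\rho<0$, which proves the claim.

By (F1) and (F2), every formulation dominating $X^T$ has at least $2^{c_1b(\eta\nu/2-24)}-1$ inequalities. This is at least $n^{\gamma k}$ for a suitable constant $\gamma>0$ and large enough $k_0$. ∎

### A.8. Proof of Corollary 2

Start a block in period 1 and in each permitted period, giving at most $k+1$ blocks. Once the other setups of the restricted line are fixed to zero, its cumulative production is constant on each block. Then (16) and (17) imply (2), so the restrictions of $Y^T$ and $X$ coincide. Fixing these setups defines a face of $conv(Y^T)$, and Proposition 6 gives the upper bound.

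The plans used in Step 2 of A.7 need manufacturing setups only in the first periods of blocks. That proof therefore applies to the convex hull of the restricted set, and gives the lower bound. ∎

### A.9. Proof of Proposition 8

Take $d=(M,M,M)$ and $r=(2M+1,0,0)$. Let $K^r_1=h^r_3=1$, and let all other costs be zero. Then $m^r=(2M+1,2M,M)$, $m^m=(3M,2M,M)$, and (7) holds. Consider the point
$$x^r=(1,M,M),\qquad y^r=(1/M,1,1),\qquad x^m=(M-1,0,0),\qquad y^m=(1,1,1).$$
Its cost is $1/M$. It is feasible for the linear relaxation of FL, with each demand served in its own period.

Keep its manufacturing part fixed. Its remanufacturing part $(x^r,y^r)$ equals
$$\left(1-\tfrac1M\right)\big((0,M+1,M),(0,1,1)\big)+\tfrac1M\big((M,1,M),(1,1,1)\big),$$
and both terms give points of $X^s$. Hence $Z_s\le1/M$.

Raising $y^r_1$ to 1 gives a plan in $X$ of cost 1 with the same manufacturing part. So $Z\le1$, and the fractional point satisfies every valid inequality involving only $(x^m,y^m)$.

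Here $\tau=1$, so every point of $C^R$ has $x^r_2+x^r_3\le2M$ and $I^r_3\ge0$. If $y^r_1=0$, then $I^r_3\ge1$. Thus $y^r_1+I^r_3\ge1$ on $conv(C^R)$, and $Z_2\ge1$. ∎
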